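\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{\mathsf{tr}}
\DeclareMathOperator{\rk}{\mathsf{rank}}
\DeclareMathOperator{\sign}{\mathsf{sign}}
\DeclareMathOperator{\fw}{\mathsf{fw}}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\I{\mathbb{I}}
\newcommand\V{\mathcal{V}}
\newcommand\F{\mathcal{F}}
\newcommand\Sym{\mathcal{S}^n}
\newcommand\PSD{\mathcal{S}^n_+}
\newcommand\Snk[1]{\mathcal{S}^{n,#1}_+}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\eps{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title[Exactness of $k$-PSD relaxations]{A sharp threshold for the exactness of $k$-PSD relaxations with a random objective}
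\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The $k$-PSD closure consists of the symmetric $n\times n$ matrices whose principal submatrices of order $k$ are positive semidefinite (PSD). For $2\le k<n$ it has generators outside the PSD cone. We ask how often a linear objective detects them. Consider a semidefinite program with $o(n^2)$ equations that fix the trace and are satisfied by the identity, and with a uniformly random objective direction. We prove that, with high probability, its $k$-PSD relaxation has the same optimal value and solutions when $k\ge k_n+\eps n$, and a larger value when $k\le k_n-\eps n$. The threshold $k_n$ does not depend on the equations, and lies between $0.005n$ and $0.078n$ for large $n$. For $2\le k=o(n)$ and trace or diagonal constraints, we find the value of the relaxation for a Gaussian objective up to a factor $1+o(1)$. This gives its sharp noise threshold in $\mathbb Z_2$-synchronization when $k\to\infty$ and the noise level is $o(\sqrt{n/\log n})$. Finally, for every bounded $d$-dimensional section of the PSD cone through the identity, the relaxation with $k\ge n-d/(250n)$ is exact for all but a fraction $2^{-d}$ of the objectives in the polar body. The order $d/n$ cannot be improved.
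\end{abstract}
\maketitle

\section{Introduction}
Let $\Sym$ be the space of real symmetric $n\times n$ matrices, $\PSD$ its cone of positive semidefinite (PSD) matrices, and $\V\subseteq\Sym$ a linear subspace. We study semidefinite programs for which the identity $\I$ is feasible:
\begin{equation}\tag{SDP}\label{sdp}
\text{maximize }\ \ip CX\qquad\text{subject to }\ X\in\I+\V,\quad X\in\PSD .
\end{equation}
The number of equations is the codimension of $\V$, and we always assume that the feasible set is bounded. Two examples are the \emph{trace constraint} $\tr X=n$, and the \emph{diagonal constraints} $x_{11}=\dots=x_{nn}=1$ of the max-cut relaxation.

\begin{dfn}[$k$-PSD closure \cite{BDMS}]
The cone $\Snk k$ consists of the matrices in $\Sym$ whose principal submatrices of order $k$ are all PSD.
\end{dfn}

The \emph{$k$-PSD relaxation} replaces $\PSD$ by $\Snk k$ in \eqref{sdp}. We write $v_k(C)$ for its value, and call it \emph{exact} if $v_k(C)=v_n(C)$.

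Such relaxations work well in applications like optimal power flow \cite{KDS}, and exactness is known under sparsity or sign conditions on the data \cite{GJSW,SL}. Most of the general theory concerns the worst case. Blekherman et al.\ \cite{BDMS,BDSS} bound the distance from $\Snk k$ to $\PSD$, and the possible spectra are studied in \cite{BDSS,ABDLR}. Song and Parrilo \cite{SP} also consider Gaussian objectives, and prove lower bounds on the number of small PSD constraints needed for a good approximation on average. On the dual side, Johnston et al.\ \cite{JMPP} use hyperbolicity cones to give spectral conditions for membership in the dual cone of $\Snk k$. Their condition $(n-k+1)\lambda_{\max}(S)\le\tr S$ on a PSD matrix $S$ implies exactness for most objectives once $k\ge(1/2+\eps)n$, if the trace is the only constraint.

Our starting point is the paper of Bhardwaj, Narayanan and Pathapati \cite{BNP}, which describes the generators of $\Snk 2$ and $\Snk{n-1}$ (see also \cite{GKS}). Its authors point out that $\Snk k$ and $\PSD$ have generators in common, and suggest that this may explain why a relaxation that is poor in the worst case can be good, or exact, for a given objective. We turn this suggestion into a quantitative question: for what proportion of the objectives is the optimum attained on the part of $\Snk k$ that is shared with $\PSD$?

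For programs with fixed trace and $o(n^2)$ equations, we show that this proportion jumps from $o(1)$ to $1-o(1)$ within a window of $o(n)$ values of $k$. The jump occurs at the same place for all such programs, before $k$ reaches $8\%$ of $n$. For trace or diagonal constraints and $2\le k=o(n)$, we compute the typical value of the relaxation, including its leading constant. We also prove an exactness theorem that allows any number of equations. The exactness results are geometric rather than algorithmic, since $\Snk k$ is defined by exponentially many blocks when $k/n$ stays away from $0$ and $1$.

Section \ref{sec:results} states the results. Section \ref{sec:prelim} fixes notation and collects lemmas, and Section \ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:results}
Let $W\in\Sym$ be drawn from the Gaussian orthogonal ensemble: the entries $w_{ij}\sim N(0,1)$ for $i<j$ and $w_{ii}\sim N(0,2)$ are independent. The direction of $W$ is uniform on the unit sphere of $\Sym$. An event holds \emph{with high probability} if its probability tends to $1$ as $n\to\infty$.

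\begin{thm}\label{thm:threshold}
There is a sequence of integers $k_n$, satisfying
\[
\frac n{200}\le k_n\le\Bigl(1-\frac{2048}{225\pi^2}+o(1)\Bigr)n<0.078\,n\qquad\text{for large }n,
\]
with the following property. Let $\V=\V_n$ be any deterministic subspaces of $\Sym$ that consist of traceless matrices and have codimension $o(n^2)$, and fix $\eps>0$. With high probability, for the objective $C=W$:
\begin{enumerate}
\item for all $k\ge k_n+\eps n$, the $k$-PSD relaxation has the same optimal value and the same optimal solutions as \eqref{sdp};
\item for all $k\le k_n-\eps n$, the $k$-PSD relaxation is not exact.
\end{enumerate}
\end{thm}

Under the trace constraint and for $k\ge2$, almost every objective has a unique maximizer, which is a generator of $\Snk k$. So above the threshold the rank-one PSD generators are optimal for a proportion $1-o(1)$ of all directions, and below it for a proportion $o(1)$. We do not determine whether $k_n/n$ converges.

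For $k=o(n)$ there is an explicit answer, in terms of the following function.

\begin{dfn}\label{dfn:sigma}
Let $g\sim N(0,1)$. For $0\le\theta\le\sqrt{\pi/2}$, let $c=c(\theta)\in[0,1]$ solve $\E\sqrt{c^2+\theta^2g^2}=1$, and put
\[
h(y)=\theta y+\sqrt{c^2+\theta^2y^2},\qquad \eta(\theta)=\E[h(g)\log h(g)].
\]
For $2\le k<n$, let $\theta_{n,k}$ be the largest such $\theta$ with $(k-1)\eta(\theta)\le2\log(n/k)$, and let $\sigma_{n,k}=(k-1)\theta_{n,k}$.
\end{dfn}

\begin{thm}\label{thm:value}
Let $2\le k=o(n)$. Under the trace constraint, and also under the diagonal constraints,
\[
v_k(W)=(1+o(1))\,\frac{n^2}{\sigma_{n,k}}\qquad\text{in probability.}
\]
Here $\sigma_{n,k}=\sqrt{\pi/2}\,(k-1)$ if $k-1\le2\log(n/k)$, and $\sigma_{n,k}=(2+o(1))\sqrt{k\log(n/k)}$ if $k/\log n\to\infty$.
\end{thm}

For comparison, $v_n(W)=(2+o(1))n^{3/2}$ in both cases \cite{MS}.

Small blocks can still be exact when the objective carries a signal. In $\mathbb Z_2$-synchronization one has diagonal constraints and $C=zz^\top+\sigma W$, with a fixed $z\in\{\pm1\}^n$. Bandeira \cite{Ban} showed that \eqref{sdp} recovers $zz^\top$ up to $\sigma\sim\sqrt{n/(2\log n)}$.

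\begin{cor}\label{cor:sync}
Let $k\to\infty$, $k=o(n)$ and $0<\sigma=o(\sqrt{n/\log n})$, and fix $\eps\in(0,1)$. With high probability, the $k$-PSD relaxation of $\mathbb Z_2$-synchronization has the unique solution $zz^\top$ if $\sigma\le(1-\eps)\sigma_{n,k}$, and is not exact if $\sigma\ge(1+\eps)\sigma_{n,k}$.
\end{cor}

For instance, if $\sigma\to\infty$ and $\sigma\le\log n$, the block size needed is $(1+o(1))\sqrt{2/\pi}\,\sigma$.

The last result allows any number of equations. The \emph{polar body} of \eqref{sdp} is $\mathcal P=\{C\in\V: v_n(C)-\tr C\le1\}$. It is the polar of the feasible set with respect to the point $\I$.

\begin{thm}\label{thm:every}
Let $d=\dim\V\ge1$, and suppose that the feasible set of \eqref{sdp} is bounded.
\begin{enumerate}
\item If $k\ge n-d/(250n)$ and $C$ is uniformly distributed in $\mathcal P$, the $k$-PSD relaxation is exact with probability at least $1-2^{-d}$.
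\item For each $1\le r\le n/2$ there is such a $\V$, with $d=r(n-r)$, for which the relaxation is inexact for almost every $C\in\mathcal P$ whenever $k\le n-2d/n$.
\end{enumerate}
\end{thm}

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\ip AB=\tr(AB)$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and vectors carry the Euclidean norm. The principal submatrix and the subvector indexed by $J$ are $X_J$ and $x_J$. The vector $x^{(i)}$ is $x$ with its $i$th entry deleted.

A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries. The matrices $uu^\top$ with $k$-sparse $u$ generate a closed convex cone $\F_k$, which is the dual cone of $\Snk k$. The \emph{factor width} $\fw(S)$ of $S\succeq0$ is the least $k\ge1$ with $S\in\F_k$ \cite{BCPT}. The interior of $\Snk k$ consists of the matrices whose principal submatrices of order $k$ are positive definite.

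Let $e_l$ be the $l$th elementary symmetric polynomial, and let $\Gamma_j$ be the set of real vectors, of any length, on which $e_1,\dots,e_j$ are all positive. Limits of random quantities are in probability. The letter $K$ denotes positive constants that may change from line to line and depend at most on $\eps$.

\subsection{Preliminary lemmas}
Since $\I$ is interior to $\Snk k$, conic duality gives
\begin{equation}\label{eq:dual}
v_k(C)=\tr C+\min\{\tr S:\ S\in\F_k,\ S+C\in\V^\perp\},
\end{equation}
and the minimum is attained when $v_k(C)$ is finite. We call a minimizer for $k=n$ a \emph{certificate}.

\begin{lem}\label{lem:dual}
The $k$-PSD relaxation is exact if and only if some certificate $S$ has $\fw(S)\le k$. If a certificate $S$ has $\fw(S)<k$ and $n-\rk S\le k$, then every optimal solution $X$ of the relaxation satisfies $XS=0$ and is PSD.
\end{lem}
\begin{proof}
The first claim follows from \eqref{eq:dual}. For the second, write $S=\sum u u^\top$ with $(k-1)$-sparse vectors $u$. Optimality gives $\ip SX=0$, so $u^\top Xu=0$ for each $u$. Any index $i$ lies together with the support of $u$ in a set on which $X$ is PSD, so $(Xu)_i=0$. Thus $XS=0$ and $\rk X\le k$. A symmetric matrix of rank $r$ is congruent to the direct sum of one of its $r\times r$ principal submatrices and a zero matrix. Hence $X\succeq0$.
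\end{proof}

The next two lemmas are standard.

\begin{lem}[see \cite{LT,BDSS}]\label{lem:gamma}
The vector of eigenvalues of an interior point of $\Snk j$ lies in $\Gamma_j$. If $x\in\Gamma_j$, then $x^{(i)}\in\Gamma_{j-1}$ for all $i$, every $y\ge x$ lies in $\Gamma_j$, and $e_l(x)/e_{l-1}(x)$ is nonincreasing for $1\le l\le j$.
\end{lem}

\begin{lem}[see \cite{AGZ,AS}]\label{lem:gauss}
Let $H=W/\sqrt n$.
\begin{enumerate}
\item The spectral distribution of $H$ tends to the semicircle law $\nu$ on $[-2,2]$. Both $\lambda_{\max}(H)$ and $\|H\|$ tend to $2$, also in mean, and $\E\lambda_{\max}(H)\le2$. The eigenvector matrix can be taken to be Haar distributed and independent of the eigenvalues.
\item If $\Phi$ is $1$-Lipschitz for $\|\cdot\|_F$, then $\Prob(\Phi(H)\ge\E\Phi(H)+u)\le e^{-nu^2/4}$ for $u>0$. If $\Prob(H\in\mathcal E)\ge1/2$, the Frobenius distance from $H$ to $\mathcal E$ is at least $u$ with probability at most $e^{-nu^2/4}$.
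\item (Sudakov) A bounded set $\mathcal N\subseteq\Sym$ can be covered by $\exp\bigl(Kr^{-2}(\E\sup_{N\in\mathcal N}\ip WN)^2\bigr)$ Frobenius balls of radius $r$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:resolvent}
For every $\eps\in(0,1)$ there is $j_1$ with the following property. If $j\ge j_1$ and $x\in\Gamma_j$ has a negative entry, then
\[
\sum_i\frac{x_i}{x_i+s}\ge(1-\eps)j\qquad\text{for some }s>-\min_ix_i .
\]
\end{lem}
\begin{proof}
Suppose that there are counterexamples with $j\to\infty$. The sum tends to $-\infty$ as $s$ decreases to $-\min x_i$. It is positive for large $s$, since $e_1(x)>0$, and it tends to $0$ at infinity. So it attains a maximum $\mu$, and $0<\mu<(1-\eps)j$. After scaling $x$, the maximum is at $s=1$. Put
\[
p_i=\frac{x_i}{1+x_i}<1,\qquad a_i=p_i(1-p_i)=\frac{x_i}{(1+x_i)^2}.
\]
The derivative in $s$ vanishes at $1$, so $\sum a_i=0$ and $\sum p_i=\sum p_i^2=\mu$. Consider
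\[
P(\omega)=\prod_i\bigl(1+p_i(\omega-1)\bigr)=\prod_i\frac{1+x_i\omega}{1+x_i}=\sum_l\pi_l\omega^l .
\]
We have $\pi_l>0$ for $l\le j$. For complex $\omega$,
\[
|P(\omega)|^2=\prod_i\bigl(1+2p_i\operatorname{Re}(\omega-1)+p_i^2|\omega-1|^2\bigr)\le e^{\mu(|\omega|^2-1)} .
\]
Cauchy's estimate on the circle $|\omega|^2=1/(1-\eps)$ gives $\pi_l^2\le(1-\eps)^le^{\eps j}$. Since $(1-\eps)e^\eps<1$, it follows that $\sum_{l>j}l^4|\pi_l|\to0$.

The formula for the fourth central moment of a sum of independent Bernoulli variables is a polynomial identity in their parameters. It therefore holds for our $p_i$:
\[
\sum_l\pi_l(l-\mu)^4=3\Bigl(\sum a_i\Bigr)^2+\sum a_i(1-6a_i)=-6\sum a_i^2 .
\]
The terms with $l\le j$ are nonnegative, so $\sum a_i^2\to0$. Thus, uniformly in $i$, each $p_i$ is within $o(1)$ of $0$ or of $1$.

As $\sum p_i^2=\mu$, at most $(1+o(1))\mu\le j-2$ of the $p_i$ are near $1$, and for these $a_i>0$. Delete the corresponding entries from $x$. The remaining vector $y$ has $\|y\|\to0$ and lies in $\Gamma_2$ by Lemma \ref{lem:gamma}, so $\sum y_i>\|y\|>0$. For large $j$ we obtain the contradiction
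\[
0\ge\sum_i\frac{y_i}{(1+y_i)^2}\ge\sum_iy_i-3\|y\|^2>0 .\qedhere
\]
\end{proof}

The last lemma concerns Definition \ref{dfn:sigma}. For $0<\theta<\sqrt{\pi/2}$ we have $c>0$ and
\[
h(y)=c\,e^{f(y)}=1+\theta y+\chi(y),\qquad f(y)=\arsinh(\theta y/c),\qquad\chi(y)=\sqrt{c^2+\theta^2y^2}-1 .
\]
Here $f$ is odd, $\chi$ is even and $\E\chi(g)=0$. Put $\Lambda(u)=\log\E e^{uf(g)}$.

\begin{lem}\label{lem:h}
The following hold.
\begin{enumerate}
\item The function $\eta$ is continuous, increasing and convex. Moreover $\eta(\theta)\ge\theta^2/2$, $\eta(\theta)\sim\theta^2/2$ as $\theta\to0$, and $\eta(\sqrt{\pi/2})<1$.
\item If $\theta\le(1-\eps)\sqrt{\pi/2}$, then $\E\chi(g)^4\le K\theta^8$, and $\E h(g)^{1+u}\le\exp(u\eta(\theta)+Ku^2\theta^2)$ for $0\le u\le1$.
\item The function $u\mapsto\Lambda(\sqrt u)$ is increasing and concave on $[0,\infty)$.
\end{enumerate}
\end{lem}
\begin{proof}
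(1) Continuity follows from dominated convergence. The derivative $\partial_\theta h$ has Gaussian mean $0$ and odd part $y$. Hence $\eta'(\theta)=\E[gf(g)]$. This is positive, increases with $\theta$ because $\theta/c$ does, and is asymptotic to $\theta$ at $0$. The Gibbs inequality gives $\eta(\theta)\ge\E[\theta g\,h(g)]-\log\E e^{\theta g}=\theta^2/2$. At $\theta=\sqrt{\pi/2}$ we have $h(y)=\sqrt{2\pi}\max(y,0)$ and $\eta=\frac12(\log4\pi-\gamma)<0.98$, where $\gamma$ is Euler's constant.

(2) From $1\le c+\theta\sqrt{2/\pi}$ we get $c\ge\eps$ and $1-c\le\theta$. The first bound follows from $0\le\sqrt{c^2+\theta^2y^2}-c\le\theta^2y^2/(2c)$. For the second, combine $|\log h(y)|\le K\theta(1+|y|)$ with $h^u\le1+u\log h+u^2(\log h)^2\max(1,h)$.

(3) We use the following case of the GHS inequality, due to Ellis, Monroe and Newman \cite{EMN}. If a random variable has density proportional to $e^{-U}$, where $U$ is even, smooth and tends to infinity, and $U'$ is convex on $[0,\infty)$, then the third derivative of its cumulant generating function is nonpositive on $[0,\infty)$. For $f(g)$,
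\[
U(y)=\frac{c^2}{2\theta^2}\sinh^2y-\log\cosh y,\qquad U'(y)=\frac{c^2}{2\theta^2}\sinh2y-\tanh y,
\]
so the hypotheses hold. Thus $\Lambda'$ is concave on $[0,\infty)$ and vanishes at $0$. Hence $\Lambda'(u)/u$, which is positive, is nonincreasing.
\end{proof}

Part (1) gives the two formulas for $\sigma_{n,k}$ in Theorem \ref{thm:value}. Also, $\theta_{n,k}$ is nonincreasing in $k$, so
\begin{equation}\label{eq:mono}
\sigma_{n,k'}\ge\frac{k'-1}{k-1}\,\sigma_{n,k}\qquad(2\le k'\le k).
\end{equation}

\section{Proofs}\label{sec:proofs}
\subsection{Proof strategy}
By Lemma \ref{lem:dual}, we must find the factor width of a certificate. Certificates are singular, so an approximate decomposition into sparse vectors does not by itself prove exactness. Proposition \ref{prop:stable} turns an approximate decomposition into an exact one, at the cost of slightly larger supports. We use it in three ways.
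\begin{itemize}
\item For Theorem \ref{thm:threshold}, we show that every certificate is close to $\lambda_{\max}(W)\I-W$. The proposition then makes the threshold independent of the constraints and, with Gaussian concentration, makes it sharp.
\item For Theorem \ref{thm:value}, we average $\xi\xi^\top$ over sparse sign vectors $\xi$, with weights built from $h$, and correct the error. A matching primal solution is obtained by applying $f$ to the entries of $W$.
\item For Corollary \ref{cor:sync}, the proposition absorbs the rank-one signal.
\end{itemize}
Theorem \ref{thm:every} is proved separately. A certificate of very large factor width is nearly of low rank, and few objectives have such a certificate.

\subsection{Stability of factor width}
The average of Schur complements in the next proof is the one used in volume sampling \cite{DRVW}, applied here to an indefinite matrix. The use of $\Gamma_j$ to bound factor width comes from \cite{BDSS,JMPP}.

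\begin{prop}\label{prop:stable}
For every $\eps>0$ there is $j_0(\eps)$ with the following property. Let $M\in\PSD$ and $t>0$, and let $B,B_0$ be real matrices of the same size with $B_0B_0^\top=M+t\I$. Then
\[
\fw(BB^\top)\le\fw(M)+\frac{1+\eps}{t}\,\|B-B_0\|_F^2+j_0(\eps).
\]
\end{prop}
\begin{proof}
Let $k=\fw(M)$. After renaming $\eps$, it suffices to prove $\fw(BB^\top)\le k+j$ whenever $j\ge j_1$ and $(1-\eps)jt\ge\|B-B_0\|_F^2$, with $j_1$ from Lemma \ref{lem:resolvent}. We may assume $k+j<n$. Let $X$ be an interior point of $\Snk{k+j}$. We must show that $\ip X{BB^\top}\ge0$.

Let $x_i$ be the eigenvalues of $X$, with orthonormal eigenvectors $u_i$. Since $x\in\Gamma_{j+1}$, Lemma \ref{lem:gamma} gives
\[
s_i:=\frac{e_j(x^{(i)})}{e_{j-1}(x^{(i)})}>0,\qquad x_i+s_i=\frac{e_j(x)}{e_{j-1}(x^{(i)})}>0 .
\]
Let $v$ be $k$-sparse, $y=Xv$ and $|J|=j$. Minimizing $(v+v')^\top X(v+v')$ over vectors $v'$ supported on $J$ shows that
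\begin{equation}\label{eq:schur}
v^\top Xv-y_J^\top X_J^{-1}y_J\ge0 .
\end{equation}
By the matrix determinant lemma, and since the sum of the principal minors of order $j$ is orthogonally invariant,
\[
\sum_{|J|=j}\det(X_J)\,y_J^\top X_J^{-1}y_J=\frac{d}{d\tau}\Big|_{\tau=0}\sum_{|J|=j}\det(X+\tau yy^\top)_J=\sum_ie_{j-1}(x^{(i)})\,x_i^2\,(u_i^\top v)^2 .
\]
Averaging \eqref{eq:schur} with the weights $\det(X_J)/e_j(x)$ therefore gives
\begin{equation}\label{eq:avg}
\sum_i\Bigl(x_i-\frac{x_i^2}{x_i+s_i}\Bigr)(u_i^\top v)^2\ge0 .
\end{equation}

We claim that some $s\ge\max_is_i$ satisfies $\sum_ix_i/(x_i+s)\ge(1-\eps)j$. Let $s_m$ be the largest $s_i$, and take $s'$ with $\max(0,-\min_i x_i)<s'<s_m$. Replace $x_m$ by the smaller number $-s'$. The new vector lies in $\Gamma_j$, because $e_l(x^{(m)})/e_{l-1}(x^{(m)})\ge s_m>s'$ for $l\le j$. Lemma \ref{lem:resolvent} gives the inequality for the new vector and some $s>s'$. It persists for $x$, since $a/(a+s)$ increases with $a>-s$. The values of $s$ satisfying it are bounded above, so the claim follows on letting $s'\to s_m$.

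For this $s$ we have $X+s\I\succ0$. Put $Z=sX(X+s\I)^{-1}$. Its eigenvalues are $x_i-x_i^2/(x_i+s)$, so $Z\in\Snk k$ by \eqref{eq:avg}. Moreover $\tr Z\ge(1-\eps)js$. Minimizing over $b$ shows that $b^\top Xb+s\|b-b_0\|^2\ge b_0^\top Zb_0$ for all vectors $b,b_0$. Summing over the columns of $B$ and $B_0$, we get
\[
\ip X{BB^\top}+s\|B-B_0\|_F^2\ge\ip ZM+t\tr Z\ge(1-\eps)jts .
\]
Hence $\ip X{BB^\top}\ge0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:threshold}}
We use the objective $H=W/\sqrt n$ and put $A=A(H)=\lambda_{\max}(H)\I-H$. The spectral distribution of $A$ tends to the law $\nu'$ with density $\frac1{2\pi}\sqrt{x(4-x)}$ on $[0,4]$. It satisfies
\begin{equation}\label{eq:moments}
\int x^{-1}\,d\nu'=1,\qquad\int\sqrt x\,d\nu'=\frac{64}{15\pi},\qquad\int x\,d\nu'=2 .
\end{equation}
For the diagonal constraints, fine information on certificates is given in \cite{EH}. We need a coarser statement for general $\V$.

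\begin{prop}\label{prop:cert}
Under the hypotheses of Theorem \ref{thm:threshold}, the maximum of $\|S-A\|_1$ over all certificates $S$ for $H$ is $o(n)$.
\end{prop}
\begin{proof}
Let $S$ be a certificate and $N=S+H\in\V^\perp$. It suffices to show that $\|N-2\I\|_1=o(n)$, uniformly in $S$. We have $N\succeq H$ and $\tr N=v_n(H)\le n\lambda_{\max}(H)$. So when $\|H\|\le3$, the matrix $N$ lies in the deterministic set
\[
\mathcal N=\{N\in\V^\perp:\|N\|_1\le9n\}.
\]
Fix $\delta,R>0$. By Lemma \ref{lem:gauss}(3), $\mathcal N$ is covered by $\exp(Kn^2/R^2)$ Frobenius balls of radius $R\sqrt n$. The intersection of each with $\V^\perp$ is covered by $(1+2R/\delta)^{\dim\V^\perp}$ balls of radius $\delta\sqrt n$. As $R$ is arbitrary, $\exp(o(n^2))$ balls of radius $\delta\sqrt n$ cover $\mathcal N$.

Let $\Phi(N,H)$ be the Frobenius distance from $N-H$ to $\PSD$, which is $1$-Lipschitz in each argument. For fixed $N$ put $\bar\Phi(N)=\E\Phi(N,H)$. Lemma \ref{lem:gauss}(2) and a union bound over the centers of the balls give
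\[
\sup_{N\in\mathcal N}|\Phi(N,H)-\bar\Phi(N)|=o(\sqrt n).
\]
Certificates have $\Phi(N,H)=0$. It therefore remains to prove that every \emph{deterministic} sequence $N\in\mathcal N$ with $\tr N\le(2+o(1))n$ and $\bar\Phi(N)=o(\sqrt n)$ satisfies $\|N-2\I\|_1=o(n)$.

Let $\Pi$ be the spectral projection of $N$ for the eigenvalues below $2$, and put $b=\frac1n\ip{2\I-N}\Pi\ge0$. Then $\|N-2\I\|_1=\tr(N-2\I)+2nb$, so we must show that $b\to0$. Fix $u\in(0,1)$, and put $Q=\I+u\Pi$ and $q=\frac1n\tr Q\le2$. Choose a continuous, compactly supported $\varphi\ge0$ with $\int\varphi\,d\nu=1$ and $\int x\varphi(x)\,d\nu\ge2-u^2$. The matrix $Y=Q\varphi(H)Q$ is PSD and $\|Y\|_F=O(\sqrt n)$, so
\begin{equation}\label{eq:test}
\E\ip{N-H}Y\ge-O(\sqrt n)\,\bar\Phi(N)=-o(n).
\end{equation}
By orthogonal invariance, $\E\varphi(H)=(1+o(1))\I$. Since $Q^2=\I+(2u+u^2)\Pi$ and $\frac1n\tr Q^2\le q^2+u^2/4$,
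\[
\tfrac1n\E\ip NY=\tfrac1n\ip N{Q^2}+o(1)\le2q^2+u^2/2-2ub+o(1).
\]
Let $\lambda_i$ and $o_i$ be the eigenvalues and eigenvectors of $H$. Then $\ip HY=\sum_{i,j}\lambda_i\varphi(\lambda_j)(o_i^\top Qo_j)^2$. The mean of $(o_i^\top Qo_j)^2$ is $q^2+O(1/n)$ for $i=j$, and has a common value $O(1/n)$ for $i\ne j$. Since $\E[\tr H\,\tr\varphi(H)]=O(n)$, it follows that
\[
\tfrac1n\E\ip HY=q^2\int x\varphi(x)\,d\nu+o(1)\ge2q^2-4u^2+o(1).
\]
Now \eqref{eq:test} gives $b\le9u/4+o(1)$. As $u$ is arbitrary, $b\to0$.
\end{proof}

\begin{lem}\label{lem:cont}
Let $A_n\in\PSD$ have bounded norms and spectral distributions tending to $\nu'$. If $S_n,S_n'\in\PSD$ are at trace distance $o(n)$ from $A_n$, then $\fw(S_n)-\fw(S_n')=o(n)$.
\end{lem}
\begin{proof}
Fix $t>0$. The Powers--St{\o}rmer inequality \cite{PS} states that $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_1$ for $P,Q\succeq0$. With \eqref{eq:moments}, it gives
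\[
\tfrac1n\bigl\|S_n^{1/2}-(S_n'+t\I)^{1/2}\bigr\|_F^2\longrightarrow\int\bigl(\sqrt{x+t}-\sqrt x\bigr)^2d\nu'\le\int\frac{t^2}{4x}\,d\nu'=\frac{t^2}4 .
\]
Proposition \ref{prop:stable} with $\eps=1$ yields $\fw(S_n)\le\fw(S_n')+(t/2+o(1))n$. Let $t\to0$, and then exchange the two sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $k_n$ be an integer median of $\fw(A)$. It does not depend on $\V$. By Lemma \ref{lem:gauss}(2), with high probability there are matrices $H_\pm$ with
\[
\|H-H_\pm\|_F\le n^{-1/4},\qquad\fw(A(H_-))\le k_n\le\fw(A(H_+)).
\]
Then $\|A(H_\pm)-A\|_1\le2n^{3/4}$. Restrict to events of probability $1-o(1)$ on which this holds, and on which the limits in Lemma \ref{lem:gauss}(1) and Proposition \ref{prop:cert} hold uniformly. There Lemma \ref{lem:cont} compares any certificate $S$ with $A(H_-)$ and $A(H_+)$, and gives $\fw(S)=k_n+o(n)$. The spectral distribution of $S$ also tends to $\nu'$, which has no atom, so $n-\rk S=o(n)$. Statements (1) and (2) now follow from Lemma \ref{lem:dual}.

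For the upper bound on $k_n$, apply Proposition \ref{prop:stable} with $M=0$, $t=1$, $B_0=\I$ and $B=(\tr A^{1/2}/\tr A)A^{1/2}$. By \eqref{eq:moments},
\[
\|B-\I\|_F^2=n-\frac{(\tr A^{1/2})^2}{\tr A}=\Bigl(1-\frac{2048}{225\pi^2}+o(1)\Bigr)n ,
\]
and the $\eps$ of the proposition is arbitrary.

For the lower bound, let $k=\lceil n/200\rceil$. By Lemma \ref{lem:gauss}, for $|J|=k$,
\[
\Prob\bigl(\lambda_{\min}(H_J)\le-2\sqrt{k/n}-0.3555\bigr)\le e^{-n(0.3555)^2/4}\le e^{-0.03159n}.
\]
For large $n$ we have $\binom nk\le e^{0.0315n}$ and $2\sqrt{k/n}\le0.1415$. So $X=0.497\,\I+H$ lies in $\Snk k$ with high probability. But $\frac1n\ip AX\to2(0.497)-1<0$. Hence $\fw(A)>k$ with high probability, and $k_n>k$ for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}
Throughout, $2\le k=o(n)$ and $L=\log(n/k)$, so $L\to\infty$. The theorem follows from the next two propositions. The first bounds $v_k(W)$ from below under the diagonal constraints. The second bounds it from above under the weaker trace constraint, since $\tau\I-W\in\F_k$ implies $v_k(W)\le\tau n$.

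\begin{prop}\label{prop:lower}
Fix $\eps>0$. With high probability there is $X\in\Snk k$ with unit diagonal and $\ip WX\ge(1+\eps)^{-3}n^2/\sigma_{n,k}$.
\end{prop}
\begin{proof}
Let $\theta=\theta_{n,k}$. The diagonal contributes $\tr W=O(\sqrt n)$, which is negligible. If $\theta=\sqrt{\pi/2}$, take $x_{ij}=\sign(w_{ij})/(k-1)$ for $i\ne j$. This is the generator $G(n,k)$ of \cite{BNP} with the signs of its entries changed. Its principal submatrices of order $k$ are diagonally dominant, and the claim follows from $\E|g|=1/\theta$.

Otherwise $\binom k2\eta(\theta)=kL$. Put $\beta=\E[h(g)f(g)]=\theta\,\E[gf(g)]$. From $h=ce^f$ we get $\Lambda(1)=-\log c=\beta-\eta(\theta)\ge0$. Let $F$ have zero diagonal and off-diagonal entries $f(w_{ij})$.

Let $v$ be a unit vector supported on a set $J$ of size $k$. The average of $(kv_iv_j)^2$ over the pairs $i<j$ in $J$ is at most $1$. So Lemma \ref{lem:h}(3) gives $\sum_{i<j}\Lambda(kv_iv_j)\le\binom k2\Lambda(1)$. Markov's inequality, applied to $\exp(\pm\frac k2v^\top Fv)$, now gives
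\[
\Prob\bigl(|v^\top Fv|\ge(1+\eps)(k-1)\beta\bigr)\le2\exp\Bigl(-\tbinom k2\bigl(\eta(\theta)+\eps\beta\bigr)\Bigr)\le2e^{-(1+\eps)kL}.
\]
The unit sphere of $\R^J$ has a net of at most $K^k$ points on which the maximum of $|v^\top Fv|$ is at least $\|F_J\|/(1+\eps)$. There are at most $e^{k(L+1)}$ sets $J$. So with high probability $\|F_J\|\le\rho:=(1+\eps)^2(k-1)\beta$ for all $J$, and $X=\I+F/\rho$ lies in $\Snk k$.

On $[0,\infty)$ the function $f$ is concave and increasing, so $\min(y,1)f(1)\le f(y)\le\max(y,1)f(1)$. Hence $\E[(gf(g))^2]\le K(\E[gf(g)])^2$, uniformly in $\theta$. Chebyshev's inequality gives $\ip WF=(1+o(1))n^2\beta/\theta$, and the claim follows.
\end{proof}

The next proof is a matrix version of the second moment method for cliques in random graphs \cite{BE}, with a truncation.

\begin{prop}\label{prop:upper}
Fix $\eps_0>0$. With high probability, $(1+\eps_0)\dfrac n{\sigma_{n,k}}\,\I-W\in\F_k$.
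\end{prop}
\begin{proof}
By symmetry we may replace $-W$ by $W$. By passing to subsequences, we may assume that $k$ is constant or that $k\to\infty$. In the second case $kL/\log n\to\infty$. Fix a small $\eps>0$ and let $\theta=(1-\eps)\theta_{n,k}$. By Lemma \ref{lem:h}(1),
\begin{equation}\label{eq:theta}
(k-1)\eta(\theta)\le2(1-\eps)L,\qquad\theta^2\le8L/k .
\end{equation}

\emph{Step 1: the weights.} Let $\xi$ be uniform among the vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries. For a subset $J$ of its support, put
\[
\phi_J=\prod_{i<j\text{ in }J}h(\xi_i\xi_jw_{ij}).
\]
Let $\phi$ be this product for the whole support. Let $\psi=1+\sum_{i<j}\bigl(h(\xi_i\xi_jw_{ij})-1\bigr)$, also over the whole support.

If $k$ is constant, put $\tilde\phi=\phi$. If $k\to\infty$, let $\delta>0$ be a small constant depending on $\eps$, to be chosen in Step 3. Put $\tilde\phi=\phi$ if
\begin{equation}\label{eq:good}
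\phi_J\le e^{(1-\eps/2)L|J|}\qquad\text{for all }J\text{ in the support with }|J|\ge\delta k,
\end{equation}
and $\tilde\phi=0$ otherwise. By Lemma \ref{lem:h}(2) and \eqref{eq:theta}, for $0\le u\le1$,
\[
\E_W[\phi\,\phi_J^u]=\bigl(\E h(g)^{1+u}\bigr)^{\binom{|J|}2}\le\exp\bigl(L|J|(u(1-\eps)+Ku^2)\bigr).
\]
Fix $u\in(0,1]$ with $Ku\le\eps/4$. Markov's inequality and a union bound over $J$ give, for large $n$,
\begin{equation}\label{eq:trunc}
\E_W[\phi-\tilde\phi]\le2^ke^{-u\eps\delta kL/4}\le n^{-20}.
\end{equation}
In both cases define
\[
M=\frac nk\,\E_\xi[\tilde\phi\,\xi\xi^\top]\in\F_k,\qquad T=\frac nk\,\E_\xi[\psi\,\xi\xi^\top].
\]

\emph{Step 2: the matrix $T$.} Average over the signs and the support of $\xi$. For $i\ne j$ this gives $t_{ij}=aw_{ij}$, where $a=\frac{k-1}{n-1}\theta$. On the diagonal it gives
\[
t_{ii}=1+\alpha_1\sum_{j\ne i}\chi(w_{ij})+\alpha_2\sum_{j<l}\chi(w_{jl}),\qquad0\le\alpha_1\le\frac kn,\quad0\le\alpha_2\le\frac{k^2}{n^2}.
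\]
By Lemma \ref{lem:h}(2) and \eqref{eq:theta}, the middle term has fourth moment at most $KL^4/n^2$. The last term does not depend on $i$, and has second moment at most $K(kL/n)^2$. So $\max_i|t_{ii}-1|\to0$. Also $a\|W\|=O(\sqrt{kL/n})\to0$. Thus
\begin{equation}\label{eq:T}
T=\I+aW+D,\qquad D\text{ diagonal},\qquad\|D\|\to0,\qquad\|T-\I\|\to0 .
\end{equation}

\emph{Step 3: we show that $\E\|M-T\|_F^2=o(k)$.} Let $\xi'$ be an independent copy of $\xi$, and mark its weights with primes. Let $\ell$ be the size of the intersection of the two supports, and let $q=\xi^\top\xi'$. Given $\ell$, the variable $q$ is a sum of $\ell$ independent signs. For $i<j$ in the intersection, put $\zeta_{ij}=\E\chi(g)^2+\theta^2\xi_i\xi_j\xi'_i\xi'_j$. Then $1+\zeta_{ij}=\E[h(\xi_i\xi_jg)h(\xi_i'\xi_j'g)]\ge0$. Let
\[
Z=\sum\zeta_{ij}=\tbinom\ell2\E\chi(g)^2+\tfrac12\theta^2(q^2-\ell).
\]
By the independence of the entries of $W$,
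\[
\E_W[\phi\phi']=\prod(1+\zeta_{ij})\le e^Z,\qquad\E_W[\phi\psi']=\E_W[\psi\psi']=1+Z .
\]
Since $\E_W[\phi\,\psi'^2]\le Kk^4$, the Cauchy--Schwarz inequality and \eqref{eq:trunc} give $|\E_W[(\phi-\tilde\phi)\psi']|\le Kk^2n^{-10}$. Expanding the square, we obtain
\begin{equation}\label{eq:second}
\E\|M-T\|_F^2=\frac{n^2}{k^2}\,\E_{\xi,\xi'}[q^2\Delta]+o(1),\qquad\Delta=\E_W[\tilde\phi\tilde\phi']-1-Z .
\end{equation}
If $\ell\le2$, then $\prod(1+\zeta_{ij})=1+Z$, so $\Delta\le0$. For constant $k$, the integrand is bounded and $\Prob(\ell\ge3)=O(n^{-3})$, which proves the claim. For $k\to\infty$ we divide the values $\ell\ge3$ into three ranges.

(i) Suppose that $\ell\theta^2\le1/2$. Then $|Z|\le K\theta^2(\ell+q^2)$ and $Z\le K+q^2/(4\ell)$. Moreover $\Delta\le e^Z-1-Z\le Z^2\max(1,e^Z)$. Hoeffding's tail bound for $q$ gives $\E[q^2\Delta\mid\ell]\le K\theta^4\ell^3$. Since $\E[\ell(\ell-1)(\ell-2)]\le(k^2/n)^3$, this range contributes to \eqref{eq:second} at most
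\[
K\theta^4k^4/n\le KkL^2e^{-L}=o(k).
\]

In the other two ranges $\ell\theta^2>1/2$, so $\ell\ge\ell_0:=\max(3,k/(16L))$. Each such value of $\ell$ has probability at most
\[
\tbinom k\ell(k/n)^\ell\le(16eLe^{-L})^\ell=e^{-(1-o(1))L\ell}.
\]
We also use $q^2\le k^2$ and $\Delta\le\E_W[\tilde\phi\tilde\phi']+\ell$.

(ii) Suppose that $\ell\theta^2>1/2$ and $\ell<\delta k$. Then $Z\le K\theta^2\ell^2\le8K\delta L\ell$. Choose $\delta$ so that this is at most $L\ell/20$. For large $n$, the contribution is at most $Kn^2e^{-0.9L\ell_0}$. If $k\le n^{1/10}$, this is $O(n^{2-2.43})$ because $\ell_0\ge3$. If $k>n^{1/10}$, it is $o(1)$ because $L\ell_0\ge k/16$.

(iii) Suppose that $\ell\theta^2>1/2$ and $\ell\ge\delta k$. Apply \eqref{eq:good} to $\xi'$, with $J$ the intersection of the supports. The other factors of $\phi\phi'$ are independent and have mean $1$. Hence $\E_W[\tilde\phi\tilde\phi']\le e^{(1-\eps/2)L\ell}$, and the contribution is at most $Kn^2e^{-\eps\delta kL/4}=o(1)$.

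\emph{Step 4: correcting the error.} Suppose first that $k$ is constant. Then $\|T-M\|_F\le\eps$ with high probability. Every $X\in\Snk2$ has $\|X\|_F\le\tr X$, so $\eps\I+T-M\in\F_2$. Hence $T+\eps\I\in\F_k$.

Now let $k\to\infty$. If $P\succeq0$ and $Q\succeq\eps\I$, expansion in the two eigenbases gives $\|P^{1/2}-Q^{1/2}\|_F^2\le\|P-Q\|_F^2/\eps$. By \eqref{eq:T}, $T\succeq0$ with high probability. Apply Proposition \ref{prop:stable} with $t=\eps$, $B=(T+\eps\I)^{1/2}$ and $B_0=(M+\eps\I)^{1/2}$. By Step 3, it gives $\fw(T+\eps\I)\le k+o(k)$.

In both cases, adding the nonnegative diagonal matrix $\eps\I-D$ gives the same bound for the factor width of $(1+2\eps)\I+aW$. Here $a\ge(1-\eps)\sigma_{n,k}/n$. For constant $k$ this proves the proposition, if $\eps$ is small enough. For $k\to\infty$, apply the conclusion with $\lfloor(1-\eps)k\rfloor$ in place of $k$, and use \eqref{eq:mono}.
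\end{proof}

\subsection{Proof of Corollary \ref{cor:sync}}
\begin{proof}
Suppose that $\sigma\le(1-\eps)\sigma_{n,k}$. We use the usual certificate \cite{Ban}. Let $D$ be diagonal with $d_{ii}=z_i(Wz)_i$, and let $S=n\I+\sigma D-C$. Then $S+C$ is diagonal and $Sz=0$. Also $\sigma\|D\|=O(\sigma\sqrt{n\log n})=o(n)$.

Fix an integer $j>8/\eps+j_0(1)$. By Proposition \ref{prop:upper} and \eqref{eq:mono}, with high probability $(1-\eps/2)n\I-\sigma W\in\F_{k-j}$. Hence
\[
S+zz^\top=M+t\I,\qquad\text{where }t=\eps n/4\text{ and }M\in\F_{k-j}.
\]
By interlacing, $S$ has at least $n-1$ positive eigenvalues. So it is PSD with kernel $\R z$, and it is a certificate. Apply Proposition \ref{prop:stable}, with parameter $1$, to $B=[S^{1/2}\ \ 0]$ and $B_0=[S^{1/2}\ \ z]$. It gives $\fw(S)\le k-j+8/\eps+j_0(1)<k$. By Lemma \ref{lem:dual}, every optimal $X$ satisfies $XS=0$, so $X=zz^\top$.

Suppose now that $\sigma\ge(1+\eps)\sigma_{n,k}$. For feasible $X$, averaging $z_J^\top X_Jz_J\ge0$ over $|J|=k$ gives $z^\top Xz\ge-n^2/(k-1)$. By Theorem \ref{thm:value},
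\[
v_k(C)\ge\sigma v_k(W)-n^2/(k-1)\ge(1+\eps-o(1))n^2 .
\]
On the other hand, $v_n(C)\le n\|C\|=(1+o(1))n^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:every}}
\begin{proof}
(1) Let $\Pi$ be the orthogonal projection onto $\V$, and let $\mathcal D=\{S\succeq0:\tr S\le1\}$. By \eqref{eq:dual}, $\mathcal P=-\Pi(\mathcal D)$. Put $r=n-k$. We may assume $r\ge1$, and the hypothesis on $k$ gives $33r<n$.

Suppose that the relaxation is not exact for $C\in\mathcal P$, and let $S\in\mathcal D$ be a certificate, so that $C=-\Pi S$. By Lemma \ref{lem:dual}, some interior point $X$ of $\Snk k$ has $\ip SX<0$. Let $x_1\le\dots\le x_n$ be its eigenvalues, scaled so that $x_1=-1$. For $m>r$, Lemma \ref{lem:gamma} shows that $(x_1,\dots,x_m)$ lies in $\Gamma_{m-r}$, and hence so does $(-1,x_m,\dots,x_m)\in\R^m$. The inequalities $e_1>0$ and $e_{m-r}>0$ for this vector give $x_m>(m-r)/r$. If $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $S$, then
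\[
0>\ip SX\ge\sum_m\lambda_mx_m\ge-1+32\sum_{m>33r}\lambda_m .
\]
So $S$ is within trace distance $1/32$ of $BB^\top$ for some $B\in\R^{n\times33r}$ with $\|B\|_F\le1$.

The unit ball of $\R^{n\times33r}$ has a $1/64$-net with at most $129^{33rn}$ points, and on this ball $\|BB^\top-B'B'^\top\|_1\le2\|B-B'\|_F$. The unit ball of the trace norm lies in $\mathcal D-\mathcal D$. Therefore the objectives in $\mathcal P$ with an inexact relaxation are covered by $129^{33rn}$ translates of $\frac1{16}(\mathcal P-\mathcal P)$. The Rogers--Shephard inequality \cite{RS} gives $\operatorname{vol}(\mathcal P-\mathcal P)\le4^d\operatorname{vol}(\mathcal P)$. So their proportion is at most
\[
129^{33rn}\,4^{-d}\le2^{232rn-2d}\le2^{-d}.
\]

(2) Let $\V$ consist of the matrices $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$ with $Y\in\R^{r\times(n-r)}$. The feasible set is given by $\|Y\|\le1$. Let $C\in\V$ have a block $Y$ of rank $r$, and put $Q=(YY^\top)^{-1/2}Y$. Then $\left(\begin{smallmatrix}\I&Q\\Q^\top&\I\end{smallmatrix}\right)$ solves \eqref{sdp}, and its kernel is the row space of $[\I\ \ {-Q}]$. Every certificate $S$ is nonzero and has its range in this kernel. Hence the kernel contains each vector $u$ of any decomposition $S=\sum uu^\top$.

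For Gaussian $Y$, the matrix $Q$ is uniform among matrices with orthonormal rows, so almost surely all its square submatrices are nonsingular. Thus, for almost every $C$, a nonzero vector of the kernel has at most $r-1$ zero entries. It follows that $\fw(S)>n-r\ge n-2d/n$ for every certificate, and Lemma \ref{lem:dual} applies.
\end{proof}

\end{document}
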